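# Near-Tight Pivot Lower Bounds for Source Selection in Graph-Kernel MAB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case cost of Grab-arm-Light, the local search with which Toni and Frossard place $T_0$ sources among $N$ nodes in a bandit with $K$ kernel coefficients. Fix $K\ge3$ and let the search run until it stops. For $T_0=\lfloor N/4\rfloor$ it can need $\Omega(N^{K-2})$ pivots, and so does every sequence of improving single swaps from the same start to a local maximum. For fixed $T_0\ge2$ it can need $\Omega(N^{\lfloor\min(T_0,K-1)/2\rfloor})$ pivots. Both examples arise in the first round of the bandit algorithm, on complete bipartite graphs with real weights arbitrarily close to one. An upper bound valid for all graphs and all rounds shows that the first exponent is optimal up to an additive constant, and that the second is too when $T_0\ge K-1$.

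## 1 Introduction

Optimistic bandit algorithms solve an optimization problem before every decision. When a decision is a set of nodes in a large network, this problem can dominate the running time. A low-dimensional model of the network reduces the number of samples needed, and one may hope that it also makes the optimization easy for local search.

We examine this hope for the graph-kernel multi-armed bandit (MAB) of Toni and Frossard [1]. Their algorithm, Grab-UCB, learns the $K$ coefficients of a polynomial graph filter. In each round it maximizes a convex index over placements of $T_0$ sources. Their solver, Grab-arm-Light, does so by exchanging one source at a time along the gradient, in the manner of the simplex method. Its running time grows linearly with $N$ in their experiments, but they give no bound on the number of exchanges needed for convergence.

We show that no bound of the form $C(K)N^{O(1)}$ exists, and we locate the exponent of $N$. With $\lfloor N/4\rfloor$ sources it is $K\pm O(1)$, and changing the pivot rule cannot lower it by more than a constant. With a fixed number $T_0\ge K-1$ of sources it is $K/2\pm O(1)$.

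Classical hard instances for local search use a number of dimensions proportional to the number of variables. Here all $N$ variables interact through only $K$ dimensions. We therefore build counters whose digits take many values but use one dimension each, or two when sources are scarce. We then show that these counters occur among the features of an actual graph, starting from the solver's own initialization.

Sec. 2 states the problem and reduces it to quadratic systems. The two lower bounds are in Secs. 3 and 4, and the upper bound is in Sec. 5. Sec. 6 gives a small example concerning regret. Secs. 7 and 8 discuss earlier work and open cases. The appendices contain the deferred proofs.

## 2 Source Selection Problem

### 2.1 Problem Formulation

Let $L$ be the Laplacian of a weighted undirected graph on $N$ nodes. Let $M$ be the set of nodes kept by the reward mask, which we call *sensors*. An excitation $h$ produces the signal $\sum_{l<K}\alpha_lL^lh$, and the mean reward is the sum of this signal over $M$. Node $i$ has the feature vector
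$$x_i=\big((L^l\mathbf 1_M)_i\big)_{l=0}^{K-1}\in\mathbb R^K .$$
A *placement* is a set $S$ of $T_0$ nodes. A set used as a subscript denotes a sum, as in $x_S=\sum_{i\in S}x_i$. The mean reward of $S$ is $\langle\alpha,x_S\rangle$.

Given the ridge estimate $\hat\alpha$, the design matrix $V\succ0$ and a radius $c>0$, Grab-UCB seeks to maximize
$$J(S)=\langle\hat\alpha,x_S\rangle+c\|x_S\|_{V^{-1}} .$$
The *score* of node $i$ at $S$ is the partial derivative of the index in $h_i$:
$$s_i(S)=\big\langle\hat\alpha+cV^{-1}x_S/\|x_S\|_{V^{-1}},\ x_i\big\rangle .$$
If $x_S=0$, any subgradient may be used.

Grab-arm-Light [1, Algorithm 2] starts from the $T_0$ nodes with the largest values of $s_i(\{i\})=J(\{i\})$. It proposes to swap the lowest-scoring node inside $S$ for the highest-scoring node outside. If $J$ strictly increases, it performs the swap, called a *pivot*, and repeats. Otherwise it stops. We impose no cap on the number of iterations.

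An *ascent* is any sequence of single swaps that each strictly increase the objective. It is *maximal* if no swap improves its last placement. In the first round, $\hat\alpha=0$ and $V=\mu I$, so $J(S)$ is a positive multiple of $\|x_S\|$.

Fix any $\eta\in(0,1)$. A *bipartite instance* is a complete bipartite graph with weights in $(1-\eta,1+\eta)$ whose sensors form one side.

### 2.2 Quadratic Swap Framework

A *system* of dimension $d\ge1$ and size $k\ge1$ consists of $n>k$ *items* $(a_i,b_i)\in\mathbb R\times\mathbb R^d$. Its *states* are the sets of $k$ items. Its objective and scores are
$$f(S)=a_S+\tfrac12\|b_S\|^2,\qquad \sigma_i(S)=a_i+\langle b_i,b_S\rangle .$$
For $i\in S$ and $j\notin S$,
$$f(S-i+j)-f(S)=\sigma_j(S)-\sigma_i(S)+\tfrac12\|b_j-b_i\|^2. \tag{1}$$
A vector $\lambda$ *exposes* $S$ if $\langle\lambda,b_i\rangle>\langle\lambda,b_j\rangle$ whenever $i\in S$ and $j\notin S$.

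Graph features are tied together by the powers of $L$. Nevertheless, they can reproduce every system (proof in Appendix A).

**Lemma 1.** *Consider a system with an exposed state $S_0$. Let $K\ge d+2$, $T_0>k$ and $N\ge2\max(n+T_0-k,\,K)$. There is a bipartite instance on $N$ nodes, whose sensors are the items and a set $A$ of $T_0-k$ anchors, such that in the first round:*

1. *Grab-arm-Light starts at $S_0\cup A$.*
2. *For all states, $f(S)<f(S')$ implies $J(S\cup A)<J(S'\cup A)$, and $\sigma_i(S)<\sigma_j(S)$ implies $s_i(S\cup A)<s_j(S\cup A)$.*
3. *At every $S\cup A$, anchors score above items and items score above non-sensors. Every swap that removes an anchor or adds a non-sensor decreases $J$.*

## 3 Many Sources: Lower Bound for Every Pivot Rule

**Theorem 1.** *Let $K\ge3$, $T_0\ge4K$ and $N\ge4T_0$. There is a bipartite instance on $N$ nodes on which, in the first round, Grab-arm-Light makes at least*
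$$\lfloor T_0/(4K)\rfloor^{K-2}$$
*pivots. Every maximal ascent from the same initial placement is at least this long.*

The construction has two steps (proofs in Appendix B).

*Step 1: A counter on a grid.* Let $r,D\ge1$ and $m=4r$. Define $\gamma$ and $\delta$ by the following table.

| $t \bmod 4$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\gamma(t)$ | $-1$ | $-2$ | $0$ | $1$ |
| $\delta(t,y)$ | $\frac12-y$ | $1+2y$ | $\frac12-m+y$ | $1+2m-2y$ |

Put $G(t,y)=\gamma(t)y+\sum_{0\le t'<t}\delta(t',0)$, so that $G(t+1,y)-G(t,y)=\delta(t,y)$. With $W=2m+2$, define
$$\Phi(z)=z_1+\sum_{j=2}^DW^{j-1}G(z_j,z_{j-1}),\qquad z\in\{0,\dots,m\}^D .$$
A *unit move* changes one digit by one. In each block of four values, a digit resets the digit below it and then waits for that digit to climb to $m$.

**Lemma 2.** *Every unit move changes $\Phi$. Every sequence of improving unit moves from $0$ to a local maximum of $\Phi$ has length at least $r^D$.*

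*Step 2: One dimension per digit.* We arrange items so that a grid of states has constant objective and every swap leaving the grid loses. A small perturbation then reproduces $\Phi$ on the grid.

**Lemma 3.** *There is a system of dimension $D$ and size $mD$, with $2mD$ items and distinct states $S(z)$ indexed by the grid, with the following properties.*

1. *$S(0)$ is exposed.*
2. *Unit moves correspond to swaps, and change $f$ and $\Phi$ with the same sign. All other swaps from $S(z)$ strictly decrease $f$.*
3. *At $S(z)$, the lowest-scoring item inside and the highest-scoring item outside are unique. Swapping them increases $f$ whenever some swap does.*

*Proof of Theorem 1.* Take $D=K-2$ and $r=\lfloor T_0/(4K)\rfloor$. Then $k=4rD<T_0$ and $n+T_0-k<2T_0$, so Lemma 1 applies to the system of Lemma 3. The ascents of $J$ from $S(0)\cup A$ correspond exactly to sequences of improving unit moves from $0$. The run of Grab-arm-Light is a maximal ascent. Lemma 2 gives the bound. $\square$

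## 4 Few Sources: Lower Bound for Grab-arm-Light

The preceding counter stores each digit in unary, which takes many sources. A different construction needs only two sources per digit.

**Theorem 2.** *Let $K\ge3$, $T_0\ge2$, $N\ge16\max(T_0,K)$ and $D=\lfloor\min(T_0,K-1)/2\rfloor$. There is a bipartite instance on $N$ nodes on which, in the first round, Grab-arm-Light makes at least $\lfloor N/(32D)\rfloor^D$ pivots.*

For the value $T_0=5$ used in the timing experiment of [1], and any fixed $K\ge5$, this gives $\Omega(N^2)$ pivots, each of which evaluates $N$ scores.

Call a swap $S\to S-i+j$ in a system *strict* if $i$ is the unique lowest-scoring item inside, $j$ is the unique highest-scoring item outside, and $\sigma_j(S)>\sigma_i(S)$. By (1), a strict swap increases $f$. A *strict walk* is a sequence of strict swaps whose first and last states are exposed.

**Lemma 4.** *Suppose a system of dimension $d$ and size $k$ with $n$ items has a strict walk of length $\ell\ge1$. For every $r\ge1$, some system of dimension $d+2$ and size $k+2$ with $n+6r+2$ items has a strict walk of length at least $r\ell$.*

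In the proof (Appendix C), two new sources leapfrog along a planar spiral. They alternately wait for the old walk to finish and drive the old system back to its start.

*Proof of Theorem 2.* Let $r=\lfloor N/(32D)\rfloor\ge1$. Start with $d=k=1$ and the items $a_j=-(j-1)^2/2$, $b_j=j$, for $0\le j\le r$. Up to a term independent of $j$, the score $\sigma_j(\{i\})$ equals $-(j-i-1)^2/2$. Hence $\{0\},\{1\},\dots,\{r\}$ is a strict walk.

Apply Lemma 4 a total of $D-1$ times. The result has $d=k=2D-1$, at most $8rD\le N/4$ items, and a strict walk of length at least $r^D$. Lemma 1 applies and makes Grab-arm-Light follow this walk. $\square$

## 5 Upper Bound: Tightness of the Exponents

**Theorem 3.** *Let $2\le K<N$ and $1\le T_0<N$. For all features, all $\hat\alpha$, $V\succ0$ and $c>0$, and every initial placement, the number of pivots of Grab-arm-Light is at most*
$$T_0N^3\log^2N\cdot\min\Big\{C\,3^K\tbinom NK,\ \ C_K\,N^{\lfloor K/2\rfloor}T_0^{\lceil K/2\rceil}\Big\}.$$
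*Here $C$ is absolute and $C_K$ depends only on $K$. The same bound holds for the ascent that always takes the best swap.*

For fixed $K\ge3$, the worst-case number of pivots is therefore bounded as follows.

| Sources | Lower bound | Upper bound |
|---|---|---|
| $T_0=\lfloor N/4\rfloor$ | $\Omega(N^{K-2})$ | $O(N^{K+4}\log^2N)$ |
| fixed $T_0\ge K-1$ | $\Omega(N^{\lfloor(K-1)/2\rfloor})$ | $O(N^{\lfloor K/2\rfloor+3}\log^2N)$ |

The walk can pass through the interior of the polytope $P=\operatorname{conv}\{x_S:|S|=T_0\}$, so counting its vertices is not enough. Instead we attach one value to each face, and show that progress can be slow only near these values.

Replacing $x_i$ by $cV^{-1/2}x_i$ puts the index in the form $J(y)=\langle a,y\rangle+\|y\|$, where $y=x_S$. For $y\in P\setminus\{0\}$ let
$$\Gamma(y)=\max_{z\in P}\big\langle a+y/\|y\|,\ z-y\big\rangle .$$
For a nonempty face $F$, possibly $P$ itself, write its affine hull as $y^F+E^F$, where $E^F$ is a linear subspace and $y^F\perp E^F$. Let $a^F$ be the orthogonal projection of $a$ on $E^F$, and put
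$$v^F=\langle a,y^F\rangle+\|y^F\|\sqrt{(1-\|a^F\|^2)_+}\,.$$

**Lemma 5.** *For every $y\in P\setminus\{0\}$, some face $F$ satisfies $|J(y)-v^F|\le10\,\Gamma(y)$.*

**Lemma 6.** *For every real $v$, the nonzero values of $|J(S)-v|$ meet only $O(N^3\log^2N)$ of the dyadic intervals $[2^e,2^{e+1})$, $e\in\mathbb Z$.*

Both lemmas and Theorem 3 are proved in Appendix D.

## 6 Effect of the Solver on the Regret

The solver can also stop too soon. As a result, a regret bound for exact maximization does not carry over to it (proof in Appendix E).

**Proposition 1.** *Take the unweighted three-node path with its middle node as the only sensor. Let $K=T_0=2$, let the kernel be $I-L/2$, and let the noise be independent Gaussian with variance $10^{-2}$. With probability at least $1-10^{-5}$, Grab-UCB with Grab-arm-Light has pseudo-regret $T/2$ at every horizon $T$.*

## 7 Related Work

The closest lower bounds concern quadratic functions of binary variables, where all ascents from a given start can be exponentially long [2,3], even for sparse interaction graphs [4]. Applied to $K$ variables, such results give rank at most $K$ and length at most $2^K$. They do not give a power of $N$ that grows with the rank. Recent parameterized analyses use the number of distinct weights [5] or the vertex cover number [6], and obtain fixed-parameter tractable local search. Theorem 1 rules out such a bound for the dimension $K$, with no complexity assumption. Vattani's planar lower bound for $k$-means [7] uses a growing number of clusters, and hence of continuous parameters. We know of no earlier lower bound of the form $N^{\Omega(K)}$ for local search on a convex objective of rank $K$.

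On the algorithmic side, a convex function of a fixed number of linear forms can be maximized exactly in polynomial time over sets of a given size [8]. Markopoulos et al. [9] use bit flipping to maximize the length of a signed vector sum, and report at most linearly many flips in their experiments.

Several of our tools are standard. Replaying a smaller instance inside a larger one goes back to Klee and Minty [10]. The count of dyadic scales behind Lemma 6 is a lemma of Goemans, which Radzik combined with geometric progress to bound iteration counts [11]. The penalized maximization in Lemma 5 is in the spirit of Brøndsted and Rockafellar [12]. The face count uses the theorem of Clarkson and Shor [13].

## 8 Conclusions

Grab-arm-Light runs in polynomial time for each fixed $K$. When there are enough sources, the degree of that polynomial grows linearly with $K$. With $\lfloor N/4\rfloor$ sources, no rule for choosing improving single swaps avoids this from the same start.

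The lower bounds use finely tuned weights and count pivots with very small gains. They do not describe typical graphs or approximate stopping rules. The additive gaps in the exponents remain open. So does the leading term of the exponent when $T_0<K-1$, or when $T_0$ grows like a fractional power of $N$.

## Appendix A. Proof of Lemma 1

Let $p=n+T_0-k$ and $q=N-p$, so that $q\ge\max(p,K)$. We use the complete bipartite graph with $p$ sensors and $q$ other nodes.

*Base weights.* Let $\xi_i^l$ and $\zeta_j^l$ be the entries of $L^l\mathbf 1_M$ at sensor $i$ and non-sensor $j$. The superscript $l$ is an index. Then $\xi_i^0=1$, $\zeta_j^0=0$, and
$$\xi_i^{l+1}=\sum_jw_{ij}(\xi_i^l-\zeta_j^l),\qquad \zeta_j^{l+1}=\sum_iw_{ij}(\zeta_j^l-\xi_i^l). \tag{2}$$
Suppose $w_{ij}=w_j$. All sensors then have the same feature $x^\circ=(\xi^l)_{l<K}$. Put $g_j^l=\xi^l-\zeta_j^l$ and $\pi_t=\sum_j(w_j)^t$. From (2) we get $\zeta_j^{l+1}=-pw_jg_j^l$, and by induction
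$$g_j^l=\sum_{t=0}^l\xi^{l-t}(pw_j)^t,\qquad \xi^{l+1}=\sum_jw_jg_j^l=\sum_{t=0}^l\xi^{l-t}p^t\pi_{t+1}. \tag{3}$$
If all $w_j=1$, then $\zeta_j^l=-(p/q)\xi^l$ for $l\ge1$. Since also $\zeta_j^0=0$, every non-sensor feature is strictly shorter than $x^\circ$. Fix distinct $w_j\in(1-\eta,1+\eta)$ close enough to $1$ that this remains true.

*The sensor features can be moved independently.* We claim that, at these weights, the map from $(w_{ij})$ to $(\xi_i^l)_{i\le p,\,1\le l<K}$ has a surjective differential.

First vary the weights equally for all sensors. By (3), $\xi^{l+1}$ equals $p^l\pi_{l+1}$ plus a polynomial in $\pi_1,\dots,\pi_l$. The gradients of $\pi_1,\dots,\pi_{K-1}$ are independent, by the Vandermonde determinant. We thus obtain every variation common to all sensors.

Next take variations $\dot w$ with $\sum_i\dot w_{ij}=0$ for every $j$. Differentiating (2) gives, by induction, $\dot\zeta_j^l=0$, $\sum_i\dot\xi_i^l=0$, and
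$$\dot\xi_i^{l+1}=\pi_1\dot\xi_i^l+\sum_j\dot w_{ij}g_j^l .$$
So the variation at sensor $i$ is a linear function of the row $(\dot w_{ij})_j$, and this function is the same for every $i$. It is onto, because (3) and the Vandermonde determinant show that $g^0,\dots,g^{K-2}$ are independent. A linear right inverse yields every variation that sums to zero over the sensors. This proves the claim.

By the implicit function theorem, any $p$ vectors close to $x^\circ$ with first coordinate $1$ are the sensor features for some weights. These weights can be chosen to tend to the base weights as the vectors tend to $x^\circ$.

*Anchors.* Let $\lambda$ expose $S_0$. Extend the system to size $T_0$ by giving each anchor the data $(B',-B\lambda/|A|)$, and replace each old $a_i$ by $a_i+B\langle\lambda,b_i\rangle$. On the states $S\cup A$, this preserves the scores of the old items and changes $f$ by a constant.

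For large $B$, the quantity $2a_i/T_0+\|b_i\|^2$ ranks $S_0$ above all other old items. Now take $B'$ large. The anchors then rank first in this quantity and in score, and swapping an anchor for an old item decreases $f$.

*Embedding.* Let $e_0$ be the first coordinate vector. Since $\xi^1>0$, there is $\nu\perp e_0$ with $\langle\nu,x^\circ\rangle=1$. Identify $\mathbb R^d$ isometrically with a subspace of $\{e_0,x^\circ\}^\perp$. For small $\varepsilon>0$, choose weights that realize the sensor features
$$x_i=x^\circ+\varepsilon b_i+\varepsilon^2a_i\nu/T_0,$$
using the data of the extended system. For every set $U$ of $T_0$ sensors, up to errors $O(\varepsilon^3)$,
$$\begin{aligned}
\|x_i\|^2&=\|x^\circ\|^2+\varepsilon^2\big(2a_i/T_0+\|b_i\|^2\big),\\
\|x_U\|^2&=T_0^2\|x^\circ\|^2+2\varepsilon^2f(U),\\
\langle x_i,x_U\rangle&=T_0\|x^\circ\|^2+\varepsilon^2\big(a_U/T_0+\sigma_i(U)\big).
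\end{aligned}$$
For small $\varepsilon$, these expansions give all the required comparisons among sensors, of which there are finitely many.

At $\varepsilon=0$, a non-sensor feature $z$ has $\|z\|<\|x^\circ\|$. Hence $\langle z,x^\circ\rangle<\|x^\circ\|^2$ and $\|(T_0-1)x^\circ+z\|<T_0\|x^\circ\|$. By continuity, the required comparisons with non-sensors also hold for small $\varepsilon$. $\square$

## Appendix B. Proofs of Lemmas 2 and 3

### B.1 Proof of Lemma 2

Define the *force* on digit $j$ as $\gamma_j=\gamma(z_{j+1})$ for $j<D$, and $\gamma_D=0$. Put $\delta_1=1$ and $\delta_j=\delta(z_j,z_{j-1})$ for $j\ge2$. Raising $z_j$ by one changes $\Phi$ by
$$W^{j-1}(\delta_j+W\gamma_j).$$
Since $0<|\delta_j|<W$, this change is nonzero. It has the sign of the force whenever the force is nonzero.

*At a local maximum, $z_j=m$ if $\gamma_j\ge0$, and $z_j=0$ otherwise.* This is immediate for nonzero force. For zero force we use induction on $j$. If $z_j<m$, then $\delta_j<0$, so $j\ge2$ and $z_j$ is even.

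- If $z_j\equiv0\pmod4$, then $\gamma_{j-1}<0$, so $z_{j-1}=0$.
- If $z_j\equiv2\pmod4$, then $\gamma_{j-1}=0$, so $z_{j-1}=m$ by induction.

Both cases give $\delta_j=\frac12$, a contradiction. In particular, $z_D=m$ at every local maximum.

*An improving stretch that takes $z_j$ from $0$ to $m$, with $\gamma_j=0$ throughout, has at least $r^j$ moves.* This is clear for $j=1$. Let $j\ge2$ and read congruences modulo $4$.

A move of $z_j$ from $t\equiv0$ to $t+1$ requires $z_{j-1}=0$. While $z_j=t+1$, the force $-2$ keeps $z_{j-1}$ at $0$, so the move cannot be undone. Likewise, a move from $t\equiv2$ to $t+1$ requires $z_{j-1}=m$, and the force $1$ then keeps $z_{j-1}$ at $m$. A move from $t+1$ down to an odd $t$ never improves $\Phi$. Thus $z_j$ has no first decrease, and it visits $0,1,\dots,m$ in order.

For each of the $r$ values $t\equiv2$, digit $j$ arrives at $t$ with $z_{j-1}=0$ and leaves with $z_{j-1}=m$. In between, $\gamma_{j-1}=0$. By induction, these $r$ disjoint stretches have at least $r^{j-1}$ moves each. Taking $j=D$ proves the lemma. $\square$

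### B.2 Proof of Lemma 3

For $1\le j\le D$ and $1\le i\le m$, create *twins* $(j,i,\pm)$ with data $\pm\frac12(a_{ji},b_{ji})$. Let $S(z)$ contain $(j,i,+)$ for $i\le z_j$ and $(j,i,-)$ for $i>z_j$.

Begin with $a_{ji}=(m+1)/2-i$ and $b_{ji}=e_j$. Then $b_{S(z)}=z-\frac m2\mathbf 1$, and item $(j,i,\pm)$ has score $\pm\frac12(z_j+\frac12-i)$. Scores inside $S(z)$ are at least $\frac14$, and scores outside are at most $-\frac14$. Any two item vectors are at distance at most $1$. By (1), no swap increases $f$.

A swap leaves $f$ unchanged exactly when the two items have the same $j$, opposite signs, and indices in $\{z_j,z_j+1\}$. These swaps are the unit moves. So $f$ is constant on the grid, and every other swap strictly decreases it.

For $j\ge2$, now set
$$b_{ji}=e_j\cos(\varepsilon\kappa_{ji})+e_{j-1}\sin(\varepsilon\kappa_{ji}),\qquad \kappa_{ji}=W^{j-1}\big(\gamma(i)-\gamma(i-1)\big).$$
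To first order, coordinate $j-1$ of $b_{S(z)}$ changes by $\varepsilon(W^{j-1}\gamma(z_j)+\text{const})$. The coefficient of $\varepsilon$ in $f(S(z))$ is therefore $\sum_{j\ge2}W^{j-1}\gamma(z_j)z_{j-1}$ plus a sum of functions of single digits.

Adding $\varepsilon\rho_{ji}$ to $a_{ji}$ adds $\varepsilon\sum_j\sum_{i\le z_j}\rho_{ji}$ to $f(S(z))$, up to a constant. This realizes any sum of functions of single digits. We can thus arrange that
$$f(S(z))=f(S(0))+\varepsilon\Phi(z)+O(\varepsilon^2).$$
For small $\varepsilon>0$, property 2 holds, and $-\mathbf 1$ exposes $S(0)$.

A sufficiently small generic change of the $a_{ji}$ preserves these facts and makes the scores inside each $S(z)$ distinct. The outside items are the twins of the inside items and have the opposite scores. So the two extreme items are unique, and they are twins.

All twins are at distance $1$. By (1), swapping an inside item of score $\sigma$ for its twin gains $\frac12-2\sigma$. Hence the extreme pair gives the best twin swap. Every improving swap is a unit move, and so a twin swap. This proves property 3. $\square$

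## Appendix C. Proof of Lemma 4

### C.1 A Planar Track

For items $(a'_j,v_j)\in\mathbb R\times\mathbb R^2$, $0\le j\le m+1$, let
$$\tau_j(i)=a'_j+\langle v_j,v_i+v_{i+1}\rangle$$
be the score of $j$ at the state $C_i=\{i,i+1\}$.

**Claim.** *Let $m\ge2$, let $H>0$, and let $\rho_i,\rho'_i$ be arbitrary reals for $0\le i<m$. The items can be chosen so that, for $0\le i<m$,*
$$\tau_i(i)=\rho_i,\quad \tau_{i+2}(i)=\rho'_i,\quad \tau_{i+1}(i)>H,\quad \tau_j(i)<-H\ \text{ for all other } j,$$
*and so that the $v_j$ are nonzero with strictly increasing arguments in $[0,1)$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=1/(m+2)$ and $\zeta=Re^{\mathrm i\omega}$, with $R\in(0,1)$ to be chosen. Put
$$\psi(t)=R^t\operatorname{Re}\big[(1+\zeta)e^{\mathrm i\omega t}\big]=|1+\zeta|\,R^t\cos(\omega t+\varphi),$$
where $\varphi=\arg(1+\zeta)\in(0,\omega)$. On $|t|\le m+1$, this function is positive and strictly log-concave. The difference
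$$\psi(0)-\psi(-2)=1+R\cos\omega-R^{-1}\cos\omega-R^{-2}\cos2\omega$$
is positive at $R=1$ and tends to $-\infty$ as $R\to0$. Choose $R$ so that it vanishes. Then $\psi(-1)>\psi(0)$, and $\psi(t)<\psi(0)$ for all $t\notin[-2,0]$ with $|t|\le m+1$.

Set $v_j=\zeta^j$ and $a'_j=-R^{2j}\psi(0)$. Then
$$\tau_j(i)=R^{2j}\big(\psi(i-j)-\psi(0)\big).$$
This is zero for $j\in\{i,i+2\}$, positive for $j=i+1$, and negative otherwise.

We next move the zero scores to $\varepsilon\rho_i$ and $\varepsilon\rho'_i$. Adjust $a'_0$ and $a'_1$ to set $\tau_0(0)$ and $\tau_1(1)$. Then, for $j=2,\dots,m+1$ in turn:

- If $3\le j\le m$, rescale $v_j$ to set $\tau_{j-1}(j-1)$. This is possible because $\langle v_{j-1},v_j\rangle\ne0$.
- Adjust $a'_j$ to set $\tau_j(j-2)$.

No step disturbs an earlier equation, and the adjusted data tend to the original data as $\varepsilon\to0$. The remaining scores therefore keep their signs and stay bounded away from zero. Finally, divide every $a'_j$ by $\varepsilon$ and every $v_j$ by $\sqrt\varepsilon$. For small $\varepsilon>0$ this proves the claim. $\square$

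### C.2 Replaying a Walk

Let the given walk run from $S_0$ to $S_\ell$, and let $\lambda$ expose $S_0$. After small perturbations, we may assume that the $a_i$ are distinct and that $\lambda$ takes distinct values on distinct vectors $b_i$.

*Reset.* Applying a *force* $U\in\mathbb R^d$ means replacing each score $\sigma_i(S)$ by $\sigma_i(S)+\langle U,b_i\rangle$. Fix $B$ large. Under the force $B\lambda$, the scores in every state are distinct, and the top $k$ belong to the items of $S_0$. Strict swaps under this force therefore lead from $S_\ell$ to $S_0$.

*Phases.* We use phases $g=0,\dots,2r-1$. An even phase has force $U_g=0$ and target $S^g=S_\ell$. An odd phase has force $U_g=B\lambda$ and target $S^g=S_0$.

Choose $H_0$ larger than the absolute value of every old score, in every state and under either force. Since the targets are exposed, there are vectors $\mu_g$ with
$$\Delta_g(S):=\langle\mu_g,b_{S^g}-b_S\rangle\ge2H_0\qquad\text{for every state } S\ne S^g .$$
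Let $m=6r$, and define
$$u_{3g}=-\mu_g,\qquad u_{3g+1}=U_g+\mu_g,\qquad u_{3g+2}=\mu_g,\qquad u_m=u_{m+1}=0 .$$

*The new system.* Old items get the data $(a_i,(b_i,0))$. New items $j=0,\dots,m+1$ get the data $(a'_j,(u_j,v_j))$. At the state $S\cup C_i$, the old items are subject to the force $u_i+u_{i+1}$, which equals $U_g$ when $i=3g$. The new item $j$ has score
$$\tau_j(i)+\langle u_j,\ u_i+u_{i+1}+b_S\rangle. \tag{4}$$
Choose $H_1\ge H_0$ larger than the absolute values of all old scores at these states and of all inner products in (4). This choice does not depend on $(a'_j,v_j)$.

Apply the claim with $H=2H_1$ and the following prescribed values.

- If $3\nmid i$, take $\rho_i=-2H_1$ and $\rho'_i=2H_1$.
- If $i=3g$, choose $\rho_i$ and $\rho'_i$ so that (4) equals $-H_0+\Delta_g(S)$ for item $i$, and $H_0-\Delta_g(S)$ for item $i+2$. Constants suffice, because $u_i=-\mu_g$ and $u_{i+2}=\mu_g$.

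In both cases, item $i+1$ scores above $H_1$, and all new items outside $\{i,i+1,i+2\}$ score below $-H_1$.

*The walk.* At a state $S\cup C_i$ with $i<m$ there are three cases.

1. Let $i=3g$ and $S\ne S^g$. The new items inside score at least $H_0$, and those outside score at most $-H_0$. The old scores lie in $(-H_0,H_0)$. So the extreme pair is that of the old system under the force $U_g$.
2. Let $i=3g$ and $S=S^g$. Item $i$ has score $-H_0$ and is uniquely lowest inside. Item $i+2$ has score $H_0$ and is uniquely highest outside. A strict swap leads to $S\cup C_{i+1}$.
3. Let $3\nmid i$. Item $i$ scores below $-H_1$ and item $i+2$ scores above $H_1$. Again a strict swap leads to $S\cup C_{i+1}$.

From $S_0\cup C_0$, the system thus performs the old walk $r$ times, resets after each, and reaches $S_0\cup C_m$. All its swaps are strict.

Since the arguments of the $v_j$ increase within $[0,1)$, some $\nu\in\mathbb R^2$ has positive inner product with $v_0,v_1$ and negative inner product with the other $v_j$. For large $B'$, the vector $(\lambda,B'\nu)$ exposes $S_0\cup C_0$. The same argument with $v_m,v_{m+1}$ shows that $S_0\cup C_m$ is exposed. $\square$

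## Appendix D. Derivation of the Upper Bound

### D.1 Proof of Lemma 5

Let $u=y/\|y\|$ and $\Delta(z)=\|z\|-\langle u,z\rangle\ge0$. Let $z$ maximize
$$\Psi(z)=\langle a+u,z\rangle-\Delta(z)=\langle a+2u,z\rangle-\|z\|$$
over $P$, and let $F$ be the face containing $z$ in its relative interior. Since $\Psi(y)=J(y)$,
$$0\le\Psi(z)-J(y)\le\Gamma(y)-\Delta(z).$$
It therefore suffices to prove $|\Psi(z)-v^F|\le10\Delta(z)$.

If $y^F=0$, then $tz\in F$ for $t$ near $1$. Since $\Psi$ is positively homogeneous, $\Psi(z)=0=v^F$.

Otherwise $z\ne0$. Put $\hat z=z/\|z\|$, $w=2u-\hat z$ and $\theta=\|w-\hat z\|$. Expanding the squares gives
$$\theta^2=8\Delta(z)/\|z\|,\qquad \|w\|^2=1+\theta^2/2 .$$
Decompose $w$ orthogonally as $w_0\,y^F/\|y^F\|+w_E+w_\perp$, with $w_E\in E^F$. The gradient $\nabla\Psi(z)=a+w$ is orthogonal to $E^F$. Hence $w_E=-a^F$, and $\Psi(z)=\langle a+w,z\rangle=\langle a+w,y^F\rangle$. With $\beta=\|y^F\|/\|z\|$ and $\chi=\sqrt{(1-\|w_E\|^2)_+}$, we obtain
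$$\Psi(z)-v^F=\|z\|\,\beta\,(w_0-\chi).$$

The vector $\hat z$ lies in the span of $y^F$ and $E^F$, and its component along $y^F$ is $\beta$. So $\|w_\perp\|\le\theta$ and $|w_0-\beta|\le\theta$. From
$$1-\|w_E\|^2=w_0^2+\|w_\perp\|^2-\theta^2/2$$
we get $|\chi^2-w_0^2|\le\theta^2/2$, and thus $\big|\chi-|w_0|\big|\le\theta/\sqrt2$.

If $w_0\ge0$, then
$$\beta|w_0-\chi|\le(w_0+\theta)|w_0-\chi|\le\theta^2/2+\theta^2/\sqrt2 .$$
If $w_0<0$, then $\beta+|w_0|\le\theta$, and
$$\beta|w_0-\chi|\le2\beta|w_0|+\beta\theta/\sqrt2\le\theta^2/2+\theta^2/\sqrt2 .$$
In both cases $|\Psi(z)-v^F|\le(4+4\sqrt2)\Delta(z)\le10\Delta(z)$. $\square$

### D.2 Proof of Lemma 6

Let $\Lambda$ be a linear map from $\mathbb R^p$, $p\ge2$, to a normed space. We first show that the nonzero values of $\|\Lambda h\|$, $h\in\{0,1\}^p$, meet $O(p\log p)$ dyadic intervals.

If they meet $2q$ intervals, choose $h_1,\dots,h_q$ with $0<\|\Lambda h_{i+1}\|<\frac12\|\Lambda h_i\|$. By the triangle inequality, the $2^q$ subset sums of the $h_i$ have distinct images. These sums lie in $\{0,\dots,q\}^p$. So $2^q\le(q+1)^p$, and $q=O(p\log p)$.

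Now put
$$t=v-\langle a,x_S\rangle,\qquad B=\|x_S\|+|t|,\qquad Q=\|x_S\|^2-t^2 .$$
The quantity $B$ is a norm of a linear function of $(1,\mathbf 1_S)$, so it meets $O(N\log N)$ intervals. The quantity $Q$ is linear in the monomials of degree at most two in $\mathbf 1_S$, so $|Q|$ meets $O(N^2\log N)$ intervals. Finally, $|J(S)-v|$ equals $B$ if $t\le0$, and $|Q|/B$ if $t>0$. $\square$

### D.3 Proof of Theorem 3

*Progress of one step.* Since $J$ strictly increases, at most one placement of the run has $x_S=0$. We set aside the step leaving it.

Consider any other step, from $S$, with gain $g>0$. Let $i$ be the lowest-scoring node inside $S$ and $j$ the highest-scoring node outside. Convexity gives $g\ge s_j-s_i$, both for the pivot and for the best swap. Every placement is at most $T_0$ swaps from $S$, so
$$\Gamma(x_S)\le T_0(s_j-s_i)_+<2T_0\,g .$$

The inequalities $\Gamma(x_S)<2T_0g$, and the strict increase of $J$ along the run, survive a small perturbation of the features. We use nothing else about the run. We may therefore assume that any $K+1$ features are affinely independent.

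*Charging steps to faces.* By Lemma 5, each step has a face $F$ with $|J(S)-v^F|\le20T_0g$. Charge the step to this face.

Consider the steps charged to $F$ with $|J(S)-v^F|\in[2^e,2^{e+1})$. Their starting values lie in an interval of length $2^{e+2}$, and each gains at least $2^e/(20T_0)$. There are thus at most $80T_0+1$ of them. At most one step has $J(S)=v^F$. By Lemma 6, each face is charged $O(T_0N^3\log^2N)$ times.

*Counting faces.* The polytope $P$ has dimension $K$, since the directions of its affine hull include all $x_i-x_j$. Consider a facet with outer normal $\lambda$, and let $\tau$ be the $T_0$-th largest value of $\langle\lambda,x_i\rangle$. Let $I$ and $I'$ be the sets of nodes with value above $\tau$ and equal to $\tau$, respectively. Then $|I|<T_0$, and the facet is
$$x_I+\Big\{\sum_{i\in I'}h_ix_i:\ h\in[0,1]^{I'},\ \sum_ih_i=T_0-|I|\Big\}.$$
Its dimension and general position force $|I'|=K$. The facet is then an affine image of a hyperplane section of the $K$-cube, so it has at most $3^K$ nonempty faces.

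Hence $P$ has at most $1+3^KE$ nonempty faces, where $E$ counts the oriented hyperplanes through $K$ features that have fewer than $T_0$ features strictly on the positive side. Clearly $E\le2\binom NK$. The Clarkson–Shor theorem [13] states that, for $N$ points in general position in $\mathbb R^K$, this number is $O_K(N^{\lfloor K/2\rfloor}T_0^{\lceil K/2\rceil})$. Multiplying by the charge per face proves the theorem. $\square$

## Appendix E. Proof of Proposition 1

Let $y=(1,1)$ and $z=(-\frac12,\frac12)$, so that $z\perp y$. The middle node has feature $(1,2)=\frac32y+z$, and each leaf has feature $(0,-1)=-\frac12y-z$. With $\alpha=(1,-\frac12)$, the two leaves together earn $1$. The middle node with one leaf has feature sum $y$ and earns $\frac12$.

Suppose that all rounds before $t$ used the feature sum $y$, and that their observed rewards have a nonnegative total. Then $V=\mu I+(t-1)yy^\top$, and $\hat\alpha$ is a nonnegative multiple of $y$. Both $y$ and $z$ are eigenvectors of $V$, so the middle node has a strictly larger individual index than the leaves. The solver therefore starts from the middle node and one leaf.

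The gradient there is a positive multiple of $y$, so the solver proposes to swap one leaf for the other. This leaves $J$ unchanged, and the solver stops. Round $t$ again uses the feature sum $y$.

Every round thus has regret $\frac12$, unless some partial sum of independent $\mathcal N(\frac12,10^{-2})$ variables is negative. That event has probability at most $\sum_{t\ge1}e^{-12.5t}<10^{-5}$. $\square$
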